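# The Price of an Election: Optimal Collusion Resistance for Rating through Voting in a Sparse Random Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating through voting treats each product as an election and trusts voters according to their agreement with the community. It is meant to stop colluders who know little about the products, even when they are a large majority in the elections they attack. We determine how far this is possible in a sparse random model, in which honest voters choose their elections uniformly and err independently and symmetrically. The coalition may cast arbitrary ballots, but its knowledge is a vanishing fraction of the entropy of the true outcomes. It has fewer identities than the honest community by a constant factor, or any constant multiple of that number if one trusted ballot is available.

Provided that honest ballots carry enough information, we find the amount of knowledge needed to reduce an election to a coin toss, including the leading constant. For identical honest voters, this price is the winning margin times the information in one ballot, less a charge per ballot that is logarithmic in the size of the coalition. A polynomial-time algorithm, given no true outcomes, makes the coalition pay this price separately for each election. Below the price of one election, all its outcomes are correct with high probability. No rule can enforce a higher price.

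## 1. Introduction

In a large rating system, each product is evaluated by a tiny fraction of the users. A coalition that is negligible in the whole system can therefore outnumber the honest raters of any product it chooses. A defense has to rely on what the raters have done elsewhere.

Allahbakhsh and Ignjatovic [1] made this the basis of *Rating-through-Voting*. They view the rating levels of a product as the candidates in an election, and iteratively weight voters by their agreement with the community. Their central requirement is that colluders with a thin or random record should lose, even where they form a large majority. They support this by experiments, and argue that a successful attack needs either a long record of honest-looking activity or control of the whole community.

This raises a quantitative question: *how much must a coalition know about the other products in order to take one election?* Guarantees against all-knowing adversaries do not answer it, since such adversaries can imitate honest voters perfectly. Defenses that charge raters for information [13, 14] need feedback about the true outcomes, which is unavailable here.

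We answer the question in the random model of Section 3.1. As an illustration, suppose that there are $L$ elections with about $d$ honest votes each, and that the true winner leads by about $gd$ votes. Suppose that each honest voter casts $D$ votes, each carrying $\iota$ nats of information. We assume $D\to\infty$, $d\gg\ln L$ and $kdD\ll L$. For a coalition with $K\ge4kd$ identities, the knowledge needed to spoil $k$ elections is then

$$k\cdot gd\cdot\Big(D\iota-\ln\frac{K}{kd}\Big)\quad\text{nats},$$

up to a factor $1\pm\varepsilon$. This holds when the last factor is of order $D$, and $K$ is at most a fixed fraction, less than one, of the number of honest voters. With one trusted ballot, any fixed multiple is allowed.

Thus identities help only logarithmically, and knowledge spent on one election cannot be reused for another. The general theorem also covers honest voters of different, unknown accuracies. For comparison, the algorithm of [1] can be defeated with no knowledge at all. Weighting voters by their individual accuracy records can be defeated with $O(D)$ nats, even if those records are known exactly. The optimum is of order $dD$ per election.

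Section 2 gives definitions and an overview. Section 3 states the theorems, presents the algorithm and proves its guarantee. Section 4 proves the matching attack and examines other rules. Sections 5 and 6 contain related work and conclusions.

## 2. Preliminaries

### 2.1 Definitions

An **election** is the choice of one of $q$ items on a list. There are $L$ lists, and list $l$ has an unknown **true item** $\theta_l\in[q]$.

A **ballot** $r$ consists of a set $S_r\subseteq[L]$, called its *support*, and one vote on each list in $S_r$. As in [1], $r\to li$ means that $r$ votes for item $i$ on list $l$. Each identity casts one ballot.

A **rule** receives the multiset of all ballots and announces one item on each list. It may be randomized.

A **$(K,B)$-coalition** prepares at most $e^B$ *plans*. Each plan is an arbitrary multiset of at most $K$ *fake* ballots. The plans may be random, but are independent of $\theta$ and of the honest ballots. An adviser, who sees both $\theta$ and the honest ballots, then chooses the plan to be submitted.

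The parameter $B$ bounds the coalition's knowledge, whatever its source. For example, adaptively looking up $n$ true items is covered by $B=n\ln q$. Coordinated voting without any knowledge is the case $B=0$.

### 2.2 Method Overview

There are three cheap ways to look reliable, and the method has an answer to each.

*Guessing.* Among many random ballots, some agree with the truth by luck. We measure the information in a ballot and subtract a fee $\kappa$.

*Self-confirmation.* Fake voters can capture a set of lists and then earn trust by agreeing with the captured outcomes. We prevent weight from concentrating on any small set of lists. The captured set then shrinks geometrically from round to round.

*Cloning.* One informed record can be copied to many identities and used in many elections. In the final count we accept only ballots with almost disjoint supports. When an election is contested, we retire all the evidence used in it.

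## 3. Rating through Priced Voting

### 3.1 Basic Concepts and Notation

**Setup.** Fix $q\ge2$ and $\gamma\in(0,1)$, and let $L\to\infty$. The parameters $N,D,\mu,K,B,\kappa,k$ may depend on $L$. The vector $\theta$ is uniform on $[q]^L$.

The number of honest voters is Poisson with mean $N$, and $H$ denotes their set. Independently, each draws a type $(s,g)$ from a distribution $\mu$, where $s\in[\gamma D,D]$ is an integer and $g\in[\gamma,1]$. She chooses a uniformly random set of $s$ lists. Independently on each, she votes for the true item with probability $g$, and otherwise for a uniformly random item. She is therefore right with probability $p(g)=g+(1-g)/q$.

Put $d=ND/L$. Throughout, we assume

$$D\to\infty,\qquad d/\ln L\to\infty,\qquad dD=o(L).\tag{1}$$

An *audit ballot* is one additional honest ballot, identified as such to the rule and hidden from the adviser. We call $K$ **admissible** if $K\le(1-\gamma)N$, or if $K\le N/\gamma$ and the rule has an audit ballot.

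**Problem.** Announce the true item on as many lists as possible, against every $(K,B)$-coalition.

The information in a record of $a$ agreements and $b$ disagreements is

$$J(a,b)=\max_{1/q\le p\le1}\Big\{a\ln(qp)+b\ln\frac{q(1-p)}{q-1}\Big\}.$$

If $a/(a+b)\ge1/q$, this is $(a+b)$ times the binary relative entropy of $a/(a+b)$ with respect to $1/q$. Otherwise it is zero. The function $J$ is continuous and homogeneous of degree one, and $0\le J\le(a+b)\ln q$.

The information in one honest vote is $\iota(g)=J(p(g),1-p(g))$. Writing $x_+=\max(x,0)$, we define the **price**

$$\Pi(\kappa)=\frac NL\,\mathbb E_\mu\Big[s\,g\,\big(s\,\iota(g)-\kappa\big)_+\Big].$$

Fix $\varepsilon\in(0,1)$. Implied constants may depend on $q,\gamma,\varepsilon$. "With high probability" means with probability $1-o(1)$.

**Theorem 1 (defense).** *Let $K$ be admissible. Let $\kappa\ge0$ satisfy $\Pi(\kappa)\ge\gamma dD$ and $B+Ke^{-\kappa}=o(L)$. Against every $(K,B)$-coalition, with high probability, the number of wrong outcomes of Algorithm 1, averaged over its final tie-breaking, is at most*

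$$\frac12\left\lfloor(1+\varepsilon)\,\frac{B+Ke^{-\kappa}}{\Pi(\kappa)}\right\rfloor .$$

*The algorithm runs in polynomial time. It is given $N,D,\gamma,\varepsilon,\kappa$, but not $\mu$, $K$ or $B$.*

**Theorem 2 (attack).** *Let $A$ be any set of $k\ge1$ lists, with $kdD=o(L)$ and $K\ge4kd$. Put $\kappa=\ln\frac K{kd}$, and let $B\ge k\Pi(\kappa)+\varepsilon kdD$. There is a $(K,B)$-coalition against which every rule errs on each list in $A$ with probability at least $\frac12-o(1)$. The rule may know $\mu$, have an audit ballot and use unlimited time.*

**Corollary 3 (the price).** *Let $K\ge4kd$ be admissible, let $kdD=o(L)$, and suppose that $\Pi=\Pi(\ln\frac K{kd})\ge\gamma dD$.*

1. *If $B\le(1-\varepsilon)k\Pi$, then with high probability a polynomial-time rule makes at most $\frac12\lfloor(1-\varepsilon/2)k\rfloor$ errors, averaged over its tie-breaking. For $k=1$, all $L$ outcomes are correct.*
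2. *If $B\ge(1+\varepsilon)k\Pi$, a coalition can force every rule to make at least $(1-o(1))k/2$ expected errors on $k$ lists of its choice.*

*Proof.* Here $Ke^{-\kappa}=kd=o(k\Pi)$. Apply Theorem 1 with $\varepsilon/2$ and Theorem 2 with $\varepsilon\gamma$. ∎

Decreasing $\gamma$ weakens every hypothesis. The condition $\Pi(\kappa)\ge\gamma dD$ thus asks only that a constant fraction of honest ballots exceed the fee by $\Omega(D)$ nats.

### 3.2 Vote Aggregation Algorithm

Put $\beta=\varepsilon\gamma/100$. Choose a constant $\delta\in(0,\beta/\ln q)$ such that $\delta\ln(e/\delta)\le\beta/8$ and, for arguments in $[0,D]$,

$$|J(a,b)-J(a',b')|\le\beta D/2\quad\text{whenever}\quad|a-a'|,\,|b-b'|\le2\delta D.\tag{2}$$

This is possible by homogeneity and uniform continuity on $[0,1]^2$.

Ballots with more than $D$ votes are discarded, and we delete them from all plans. For a tentative outcome $\sigma\in[q]^L$, let $J_r(\sigma)$ be $J$ evaluated at the numbers of agreements and disagreements of $r$ with $\sigma$. The **trustworthiness** of $r$ is

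$$T_r(\sigma)=\big(J_r(\sigma)-\kappa-\beta D\big)_+ .$$

Always $T_r\le D\ln q$, and $T_r>0$ implies $|S_r|>\delta D$.

We use the following notation.

- $x_r\in\mathbb R^{L\times q}$ has entries $\mathbf 1[r\to li]-1/q$ for $l\in S_r$, and zero elsewhere.
- $u_\sigma\in\mathbb R^{L\times q}$ has entries $\mathbf 1[\sigma_l=i]-1/q$.
- $y_r=\mathbf 1_{S_r}-(|S_r|/L)\mathbf 1\in\mathbb R^L$.
- $M=16d+8D\ln(qL)$ and $\eta=M/(dD)$. By (1), $\eta\to0$.
- $m=\lceil24/\gamma\rceil$.

We treat $x_r$ and $u_\sigma$ as vectors of length $qL$.

---

**Algorithm 1: Priced Voting**

**Initialization.**

1. Set all $w_r=1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\ldots$ denote the eigenvalues and orthonormal eigenvectors of the current matrix $\sum_rw_rx_rx_r^\top$. While $\lambda_m>mM$, set
$$\tau_r=\sum_{j\le m}\frac{\langle x_r,v_j\rangle^2}{\lambda_j},\qquad w_r\leftarrow w_r\Big(1-\frac{\tau_r}{\max_{r':w_{r'}>0}\tau_{r'}}\Big).$$
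2. Let $P$ be the projection onto the final $v_1,\ldots,v_m$. Each ballot proposes the outcome $\sigma^r$ given by $\sigma^r_l=\arg\max_i(Px_r)_{li}$.
3. If there is an audit ballot, let $\sigma$ be its proposal; this ballot is used nowhere else. Otherwise, choose a proposal $\sigma$ that beats every proposal at Hamming distance at least $\eta^{1/4}L$ from it, or any proposal if there is none. Here $\sigma$ *beats* $\sigma'$ if a strict majority of ballots agree more often with $\sigma$ than with $\sigma'$.

**Repeat** $\lceil\log_2L\rceil$ times:

4. Find feasible weights that maximize $\sum_rw_r$ to within an additive error of $1$, subject to
$$0\le w_r\le\mathbf 1[T_r(\sigma)>0],\qquad\sum_rw_ry_ry_r^\top\preceq2MI.$$
5. Put $\rho_{li}=\sum_{r\to li}w_rT_r(\sigma)$. Then set $\sigma_l\leftarrow\arg\max_i\rho_{li}$ for all $l$.

**Final count.**

6. Let $\widehat\Gamma$ be the median over $l$ of $\max_i\rho_{li}$ in the last round. Set the quota $Q=\widehat\Gamma-7\beta dD$. Freeze $T_r=T_r(\sigma)$ and put $Z=\emptyset$.
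7. For $l=1,\ldots,L$:
   - Put $Z'=Z$ and reset all $\rho_{li}$ to zero.
   - Scan the ballots that vote on $l$, in any order. *Accept* a ballot $r\to li$ if $T_r\ge\beta D$, $|S_r\cap Z'|\le\delta D$ and $\rho_{li}<Q$. On acceptance, add $T_r$ to $\rho_{li}$ and add $S_r$ to $Z'$.
   - Call $i$ *viable* if $\rho_{li}\ge Q$. Announce a uniformly random viable item, or any item if none is viable.
   - If two or more items are viable, call $l$ *contested* and set $Z\leftarrow Z'$.

---

Each pass of Step 1 sets a positive weight to zero, and Step 4 is a packing semidefinite program. The running time is therefore polynomial. As usual, we count eigendecompositions and logarithms as exact polynomial-time operations.

### 3.3 Convergence Proof

Assume the hypotheses of Theorem 1. Write $\Pi=\Pi(\kappa)$ and

$$B^+=B+Ke^{-\kappa}+D=o(L).$$

Note that $\Pi\le dD\ln q$, and that $\Pi>0$ forces $\kappa<D\ln q$. We show that the iteration ends with $o(B^+)$ wrong lists.

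Define

$$\Gamma_1=\frac NL\mathbb E_\mu\big[s\,p(g)\,(s\iota(g)-\kappa-\beta D)_+\big],\qquad\Gamma_0=\frac NL\mathbb E_\mu\Big[s\,\frac{1-g}q\,(s\iota(g)-\kappa-\beta D)_+\Big].$$

Let $\Gamma_{li}$ be $\Gamma_1$ if $i=\theta_l$, and $\Gamma_0$ otherwise. Then

$$\Gamma_1-\Gamma_0=\Pi(\kappa+\beta D)\ge\Pi-\beta dD.\tag{3}$$

Given $\theta$ and her type $(s,g)$, an honest voter has $\mathbb Ex_r=c_ru_\theta$, where $c_r=sg/L\ge\gamma^2D/L$. Put $\xi_r=x_r-c_ru_\theta$.

**Lemma 4 (honest voters).** *With high probability:*

(a) *$|H|=(1+o(1))N$, and every list has at most $2d$ honest votes;*

(b) *$\sum_{r\in H:\,r\to li}T_r(\theta)=\Gamma_{li}+o(dD)$, uniformly in $l$ and $i$;*

(c) *$\sum_{r\in H}\xi_r\xi_r^\top\preceq MI$ and $\sum_{r\in H}y_ry_r^\top\preceq MI$.*

*Proof.* Condition on $\theta$. Part (a) follows from Poisson tail bounds and $d\gg\ln L$.

Given her type and one vote, a voter's number of agreements differs from $sp(g)$ by $O(\sqrt D)$ in mean. Homogeneity and uniform continuity of $J$ therefore give

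$$\mathbb E\,|J_r(\theta)-s\iota(g)|=o(D),\tag{4}$$

uniformly under this conditioning. So the sum in (b) has mean $\Gamma_{li}+o(dD)$. It is a compound Poisson sum with at most $d$ expected terms, each in $[0,D\ln q]$. For fixed $\zeta>0$, Bernstein's inequality bounds the probability of a deviation $\zeta dD$ by $e^{-\Omega_\zeta(d)}$. A union bound proves (b).

For (c), condition also on the types and on $|H|\le2N$. For a vector $v$ with blocks $v_l$, we can write $\langle x_r,v\rangle=\sum_{l\in S_r}X_l$. Here the $X_l$ are independent of each other and of $S_r$, and $|X_l|\le\|v_l\|$. The sum of fixed numbers $a_l$ over a uniform $s$-subset has variance at most $(s/L)\sum_la_l^2$. Conditioning on $S_r$ thus gives

$$\operatorname{Var}\langle x_r,v\rangle\le\frac sL\sum_l\big(\operatorname{Var}X_l+(\mathbb EX_l)^2\big)\le\frac DL\|v\|^2.\tag{5}$$

The same variance bound holds for $y_r$, which has mean zero. Also $\|\xi_r\|^2,\|y_r\|^2\le4D$.

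We use the matrix Chernoff bound [16]. If independent positive semidefinite $n\times n$ matrices have norms at most $R$, and their expected sum has norm at most $a$, then for $x\ge ea$ their sum has norm at least $x$ with probability at most $n(ea/x)^{x/R}$. With $n\le qL$, $R=4D$, $a=2d$ and $x=M$, this probability is at most $1/(qL)$. ∎

Call a family of ballots **separated** if their supports can be made pairwise disjoint by deleting at most $\delta D$ lists from each. Write $E(\sigma)=\{l:\sigma_l\ne\theta_l\}$.

**Lemma 5 (trust must be paid for).** *With high probability, the following holds for every plan and every $\sigma$. If $F$ is a separated family of ballots of the plan, all with $T_r(\sigma)>0$, then*

$$\sum_{r\in F}\Big(T_r(\sigma)+\frac{\beta D}4\Big)\le B^++\frac{\ln q}\delta\,|E(\sigma)|.$$

*Proof.* Fix the plans. For $U\subseteq S_r$, let $J_{r,U}$ be the information of the votes of $r$ on $U$, measured against $\theta$. The number of agreements is binomial with parameter $1/q$. By Chernoff's bound, each of its values has probability at most $e^{-J}$, where $J$ is the corresponding information. Hence $\mathbb Ee^{J_{r,U}}\le D+1\le e^{\beta D/8}$.

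At most $(e/\delta)^{\delta D}\le e^{\beta D/8}$ sets $U$ omit no more than $\delta D$ lists of $S_r$. Summing over these sets,

$$\sum_U\mathbb E\,e^{J_{r,U}-\kappa-\beta D/4}\le e^{-\kappa}.$$

Now sum $\prod_{r\in F}e^{J_{r,U_r}-\kappa-\beta D/4}$ over all plans, all subfamilies $F$, and all pairwise disjoint choices of such sets $U_r$. The factors in each product are independent. The expected sum is therefore at most $e^B(1+e^{-\kappa})^K\le e^{B^+-D}$. With probability at least $1-e^{-D}$, every choice satisfies

$$\sum_{r\in F}\big(J_{r,U_r}-\kappa-\beta D/4\big)\le B^+.\tag{6}$$

Let $F$ be as in the lemma, with disjoint sets $U_r$. At most $|E(\sigma)|/(\delta D)$ members have $|U_r\cap E(\sigma)|>\delta D$, and each contributes at most $D\ln q$ to the sum in the lemma. For every other member, (2) gives $J_r(\sigma)\le J_{r,U_r}+\beta D/2$, so

$$T_r(\sigma)+\beta D/4\le J_{r,U_r}-\kappa-\beta D/4.$$

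Apply (6) to these members. ∎

From now on we assume the conclusions of Lemmas 4 and 5.

**Lemma 6 (initialization).** *With high probability, Step 3 returns $\sigma$ with $|E(\sigma)|=o(L)$.*

*Proof.* In a pass of Step 1, consider the matrix with entries $\sqrt{w_r/\lambda_j}\,\langle x_r,v_j\rangle$ for $j\le m$. Its columns are orthonormal, so $\sum_rw_r\tau_r=m$.

Its honest rows form a matrix of norm at most $1$. By Lemma 4(c), that matrix is the sum of a matrix of rank at most one and a matrix of squared norm at most $M/\lambda_m<1/m$. All its squared singular values after the first are thus at most $1/m$, and $\sum_{r\in H}w_r\tau_r\le2$.

Honest voters therefore bear at most a fraction $2/m$ of the weight removed. There are at most $3N/\gamma$ ballots, so they lose at most $N/4$. At termination, $\sum_{r\in H}w_rc_r\ge\gamma^2d/2$.

By Cauchy–Schwarz, the stopping condition and Lemma 4(c),

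$$\Big\|(I-P)\sum_{r\in H}w_rx_r\Big\|^2\le2NmM,\qquad\Big\|\sum_{r\in H}w_r\xi_r\Big\|^2\le2NM.$$

It follows that $\|(I-P)u_\theta\|^2=O(NM/d^2)=O(\eta L)$. For honest $r$, each wrong entry of $\sigma^r$ contributes at least $1/2$ to $\|Px_r/c_r-u_\theta\|^2$. Hence

$$|E(\sigma^r)|\le O(\eta L)+2\|P\xi_r\|^2/c_r^2.\tag{7}$$

An audit ballot is independent of $P$ given $\theta$. By (5), the last term of (7) then has expectation $O(L/D)=o(L)$, which settles this case.

Otherwise, $\sum_{r\in H}\|P\xi_r\|^2\le mM$. By (7), some honest proposal $\sigma^*$ has $O(\eta L)$ errors. Let $\sigma'$ be at distance at least $\eta^{1/4}L$ from $\sigma^*$, and put $v=u_{\sigma^*}-u_{\sigma'}$. Then $\|v\|^2\le2L$ and

$$\langle u_\theta,v\rangle=|E(\sigma')|-|E(\sigma^*)|\ge\eta^{1/4}L/2.$$

A ballot prefers $\sigma^*$ exactly when $\langle x_r,v\rangle>0$. An honest ballot that does not prefer it has $|\langle\xi_r,v\rangle|\ge\gamma^2\eta^{1/4}D/2$. By Lemma 4(c), there are $O(\eta^{1/2}N)$ such ballots. Since $K\le(1-\gamma)N$, the proposal $\sigma^*$ beats $\sigma'$.

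So $\sigma^*$ qualifies in Step 3, and every qualifying proposal is within $\eta^{1/4}L$ of it. ∎

**Lemma 7 (contraction).** *There is a constant $C$ with the following property. Suppose that a round starts with error set $E$, where $B^++|E|\le L/C$. Then all but $C\eta(B^++|E|)$ lists satisfy $|\rho_{li}-\Gamma_{li}|\le2\beta dD$ for every $i$.*

*Proof.* Let $|Y|\le\delta L/2$. A ballot with $|S_r\cap Y|>\delta D$ has $\langle y_r,\mathbf 1_Y\rangle\ge\delta D/2$. So any nonnegative weights that satisfy the matrix constraint of Step 4 obey

$$\sum_{r:\,|S_r\cap Y|>\delta D}w_r\le\frac{8M|Y|}{\delta^2D^2}.\tag{8}$$

Put $W=M(B^++|E|)/D^2$, and note that $W\ge1$. We bound three quantities by $O(W)$.

*The fake weight.* Scan the fake ballots of positive trust. Keep each one that has at most $\delta D$ lists in the union of the supports already kept. The kept family is separated. By Lemma 5, it has $O((B^++|E|)/D)$ members, so the union $Y$ of their supports has size $O(B^++|E|)$. Every fake ballot of positive trust has more than $\delta D$ lists in $Y$. By (8), the total fake weight $f$ is $O(W)$.

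*The lost honest weight.* Give weight $1$ to all honest ballots of positive trust, and halve the fake weights. This is feasible by Lemma 4(c). Near-optimality of $w$ gives

$$\sum_{r\in H:\,T_r(\sigma)>0}(1-w_r)\le f/2+1=O(W).$$

*The misjudged honest voters.* By (8) and Lemma 4(c), only $O(W)$ honest voters have more than $\delta D$ lists in $E$.

Every other honest voter has $|T_r(\sigma)-T_r(\theta)|\le\beta D/2$ by (2). These differences change a tally by at most $\beta dD$.

A unit of any of the three quantities affects at most $D$ lists, each by at most $D\ln q$. Their effect, summed over all lists, is $O(WD^2)=O(M(B^++|E|))$. It exceeds $\beta dD/2$ on only $O(\eta(B^++|E|))$ lists. Lemma 4(b) completes the proof. ∎

By (3), $\Gamma_1-\Gamma_0>4\beta dD$. Every list that satisfies the estimate of Lemma 7 therefore gets its true item, and the next error set $E'$ has

$$|E'|\le C\eta\,(B^++|E|).$$

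For large $L$ we have $C\eta\le1/2$. Starting from Lemma 6, the hypothesis of Lemma 7 holds in every round. At the end,

$$|E(\sigma)|\le2C\eta B^++1=o(B^+).\tag{9}$$

In the last round, more than half of the lists satisfy the estimate of Lemma 7. Hence $|\widehat\Gamma-\Gamma_1|\le2\beta dD$, and

$$\Gamma_1-9\beta dD\le Q\le\Gamma_1-5\beta dD.\tag{10}$$

### 3.4 The Final Counting Procedure

The bound (9) is not yet enough, since Theorem 1 allows only about $B^+/\Pi$ errors. It does show that the remaining errors add a negligible amount to the coalition's budget in Lemma 5.

The final count has its own risk: retiring evidence might disqualify honest voters. The next lemma rules this out, even though the coalition chooses which lists become contested.

Let $A$ and $Y$ be sets of lists. An honest voter whose support meets $A$ is **clean** if both of the following hold:

- she votes on exactly one list of $A$;
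- at most $\delta D$ of her lists lie in $Y$ or in the support of another honest voter who meets $A$.

**Lemma 8 (overlaps).** *Let $t\ge1$ and $tdD=o(L)$. Let $\mathcal Y$ be a collection of $e^{O(tdD)}$ sets of lists, each of size $O(tdD)$, chosen independently of the honest ballots. With high probability, uniformly over all $A$ of size $t$ and all $Y\in\mathcal Y$, honest voters who are not clean cast $o(td)$ votes on $A$.*

*Proof.* Fix $\zeta>0$ and $A$. Let $X$ count the votes on $A$ cast by honest voters who meet $A$ at least twice. A voter meets $A$ in $j$ lists with probability at most $(tD/L)^j/j!$. By the compound Poisson formula,

$$\ln\mathbb Ee^X\le N\sum_{j\ge2}\frac{(etD/L)^j}{j!}=O\Big(td\cdot\frac{tD}L\Big)=o(td).$$

So $\Pr[X>\zeta td]\le e^{-\zeta td/2}$. There are at most $L^t=e^{o(td)}$ sets $A$. With high probability, $X\le\zeta td$ for all of them.

Next fix $Y$, and condition on the types and on the sets $S_r\cap A$. By Lemma 4(a), it suffices to treat the case where at most $2td$ voters meet $A$. Reveal their other lists one at a time. There are at most $2tdD$ draws, each uniform on at least $L/2$ lists.

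Call a draw a *collision* if it lies in $Y$ or repeats an earlier draw. Given the past, this has probability at most $\pi=O(tdD/L)=o(1)$. The probability of at least $\zeta tdD$ collisions is therefore at most

$$2^{2tdD}\pi^{\zeta tdD}=e^{-\omega(tdD)}.$$

This allows a union bound over $A$ and $Y$.

The number of draws whose list lies in $Y$ or is drawn more than once is at most twice the number of collisions. A voter who meets $A$ once and is not clean has at least $\delta D-1$ such draws. There are thus $O(\zeta td)$ of these voters. Since $\zeta$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** Put $t=\lfloor3B^+/\Pi\rfloor+1$. Then $tdD=o(L)$ and $B^+=O(tdD)$.

An accepted ballot has trust at least $\beta D$, and $Q\le dD\ln q$ by (10). So at most $C_1d$ ballots are accepted on any list, for a constant $C_1$. Let $\mathcal Y$ consist of all unions of the supports of at most $C_1td$ ballots from a single plan. Since $0\le\kappa<D\ln q$,

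$$|\mathcal Y|\le e^B\sum_{j\le C_1td}\binom Kj\le e^{B+\kappa C_1td}(1+e^{-\kappa})^K=e^{O(tdD)}.$$

We may therefore assume the conclusion of Lemma 8 for $\mathcal Y$.

Call a list *troubled* if it is contested or its true item is not viable. Every other list is decided correctly. Let $A_0$ consist of the first $t$ troubled lists, or of all of them if there are fewer. Extend $A_0$ to a set $A$ of size $t$. Let $Y\in\mathcal Y$ be the union of the supports of the fake ballots accepted on $A_0$.

*Step 1: almost all lists in $A_0$ are regular.* Call an honest voter *good* if she is clean and has at most $2\delta D$ lists in $E(\sigma)$. The clean voters form a separated family. By (9), at most $|E(\sigma)|/(\delta D)=o(td)$ of them fail to be good. Together with Lemma 8, this shows that honest voters who are not good cast $o(td)$ votes on $A$.

Call $l\in A_0$ *regular* if it receives at most $\beta d/\ln q$ such votes. The number $n_2$ of irregular lists in $A_0$ is $o(t)$.

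*Step 2: on a regular list, the true item is viable.* Every contested list before $l\in A_0$ belongs to $A_0$. While $l$ is processed, $Z'$ is therefore contained in the union of $Y$ and the supports of honest ballots already accepted on $A_0$. A good voter on $l$ meets $A$ only in $l$, so she is not one of those ballots. She passes the test $|S_r\cap Z'|\le\delta D$.

Compare the total trust of the good supporters of $\theta_l$ who have $T_r\ge\beta D$ with $\Gamma_1$. We lose at most:

- $\beta dD$ in Lemma 4(b);
- $\beta dD$ by omitting the voters who are not good;
- $\beta dD$ by replacing $\theta$ with $\sigma$, using (2);
- $2\beta dD$ by omitting trust values below $\beta D$.

At least $\Gamma_1-5\beta dD\ge Q$ remains. Each of these supporters is accepted unless the quota has already been reached, so $\theta_l$ is viable.

*Step 3: each viable false item on a regular list must be paid for.* The first three estimates also show that the honest supporters of a false item have total trust at most $\Gamma_0+3\beta dD$. If the item is viable, then by (3) and (10) its accepted fake ballots have total trust at least

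$$Q-\Gamma_0-3\beta dD\ge\Pi-13\beta dD\ge(1-0.13\varepsilon)\Pi.$$

Let $n_1$ be the number of viable false items on regular lists. By Step 2, every regular list is contested. The fake ballots accepted on contested lists are distinct and form one separated family, because the support of each stays in $Z'$ from its acceptance onward. Lemma 5 and (9) give

$$n_1(1-0.13\varepsilon)\Pi\le(1+o(1))B^+.$$

Hence $n_1\le(1+\varepsilon/4)B^+/\Pi$.

*Step 4: counting errors.* We have $|A_0|\le n_1+n_2\le5t/12+o(t)<t$. So $A_0$ contains every troubled list.

A regular list with $j\ge1$ viable false items is decided wrongly with probability $j/(j+1)\le j/2$. The expected number of errors is thus at most $(n_1+2n_2)/2$.

Put $z=(B+Ke^{-\kappa})/\Pi$. Since $B^+/\Pi=z+o(1)$,

$$n_1+2n_2\le(1+\varepsilon/4)z+o(1+z).$$

For large $L$, the right side is at most $(1+\varepsilon)z$ if $z\ge1/2$, and is less than $1$ otherwise. The left side is an integer, so it is at most $\lfloor(1+\varepsilon)z\rfloor$. ∎

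## 4. Evaluation

### 4.1 Evaluating Robustness

We consider four attack scenarios. The first two apply to every rule. The last two concern existing ways of assigning trust.

**Scenario 1: paying the price (proof of Theorem 2).** The coalition forges the winning margin of each target and hides the forgeries among random ballots. For each $l\in A$, the adviser chooses $\theta'_l\ne\theta_l$ uniformly at random. We mark ballots with their types for the analysis; the marks are not submitted.

*Two Poisson processes.* The *noise process* has $K/2$ expected ballots. Each draws $(s,g)$ from $\mu$, chooses one list in $A$ and $s-1$ lists outside $A$ uniformly, and votes uniformly at random. Its law $\mathcal P$ does not depend on $\theta$.

Let $\pi_s\le s/L$ be the probability that a uniform $s$-set meets $A$ in exactly one specified list. In the *forged process*, for each $l\in A$, types arrive with intensity $Ng\pi_s\,\mu(\mathrm ds,\mathrm dg)$. Such a ballot votes for $\theta'_l$ on $l$. It votes like an honest voter of its type on $s-1$ uniform lists outside $A$. The expected number $n_0$ of forged ballots is at most $kd$.

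Let $\mathcal Q$ be the law of the union of the two independent processes, given $\theta$ and $\theta'$.

*A sample from $\mathcal Q$ defeats every rule.* Fix $l\in A$, and consider the honest and forged ballots that meet $A$ only in $l$. In their intensity, both $\theta_l$ and $\theta'_l$ have the factor $g+(1-g)/q$, and every other item has $(1-g)/q$. Exchanging $\theta_l$ and $\theta'_l$ leaves their law unchanged. It also leaves unchanged the law of the noise and of the ballots that avoid $l$.

The expected number of honest ballots containing $l$ and another target is at most $Nk(D/L)^2=kdD/L=o(1)$. An audit ballot contains $l$ with probability $o(1)$. The exchange therefore changes the law of the input by $o(1)$ in total variation. The two configurations are equally likely, so every rule errs on $l$ with probability at least $\frac12-o(1)$.

*The cost of such a sample.* Let $h$ be the density of the forged intensity with respect to the noise intensity. For a ballot $x$, let $J'(x)$ be the information of its votes outside $A$, measured against $\theta$. The likelihood ratio of these votes, honest against uniform, is at most $e^{J'(x)}$ by the definition of $J$. Hence

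$$h(x)\le\frac{2qkNg\pi_s}K\,e^{J'(x)}\le2q\,e^{J'(x)-\kappa}.$$

The likelihood ratio of the two Poisson laws is

$$R=\frac{\mathrm d\mathcal Q}{\mathrm d\mathcal P}=e^{-n_0}\prod_x\big(1+h(x)\big).$$

For a sample from $\mathcal Q$, it follows that

$$\ln R\le\sum_{x\text{ noise}}h(x)+\sum_{x\text{ forged}}\Big(\ln(1+2q)+(J'(x)-\kappa)_+\Big).$$

The first sum has mean $n_0=o(kdD)$. The estimate (4) holds equally for $J'$, so the second sum has mean at most $k\Pi(\kappa)+o(kdD)$. Its variance is $O(kdD^2)$. By the inequalities of Markov and Chebyshev,

$$\mathcal Q[\ln R\le B_0]=1-o(1),\qquad\text{where }B_0=k\Pi(\kappa)+\varepsilon kdD/2,$$

uniformly in $\theta$ and $\theta'$.

*The coalition.* Its plans are $\lfloor e^B\rfloor$ independent samples from $\mathcal P$. The adviser approves each with probability $\min(1,Re^{-B_0})$ and submits the first approved plan, or any plan if none is approved.

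Each plan is approved with probability $(1-o(1))e^{-B_0}$, so with high probability some plan is approved. Its law is proportional to $\min(R,e^{B_0})\,\mathrm d\mathcal P$, which is within $o(1)$ of $\mathcal Q$ in total variation.

Finally, replace every plan with more than $K$ ballots by the empty plan. Under $\mathcal Q$ the number of ballots is Poisson with mean at most $3K/4$, so this changes the law by $o(1)$. ∎

**Scenario 2: a second community.** Suppose that $K\ge(1+\gamma)N$ and that there is no audit ballot. With $B=0$, the coalition draws its own uniform $\theta'$ and simulates an honest community for it. With high probability, this needs at most $K$ identities. Up to this event, the law of the input is symmetric in $\theta$ and $\theta'$. Every rule then errs on each list with probability at least $\frac12(1-\frac1q)-o(1)$. So the threshold $K\approx N$ in the definition of admissibility is sharp.

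**Scenario 3: the original iteration.** For a fixed $\alpha\ge1$, the algorithm of [1] starts from $T_r=1$ and alternates

$$\rho_{li}\propto\sum_{r\to li}T_r^\alpha,\qquad T_r=\sum_{l,i:\,r\to li}\rho_{li},$$

where the $\rho_{li}$ on each list are normalized to have Euclidean norm one.

Let the coalition submit $\lceil2^{\alpha+2}d\rceil$ copies of an arbitrary ballot with $D$ votes. We claim that, under Lemma 4(a), each of its items always has at least twice the total honest weight on its list. This holds initially. Whenever it holds, these items have $\rho_{li}\ge2/\sqrt5>1/2$. The copies then have trust at least $D/2$, and total weight at least $4dD^\alpha$. The honest weight on a list is at most $2dD^\alpha$, which proves the claim.

Thus $O(d)$ identities with $B=0$ dictate $D$ elections.

**Scenario 4: individual records.** Consider a weighted plurality rule in which a ballot has weight $\phi(n,a)\ge0$ on list $l$. Here $n\le D-1$ is the number of its other votes, $a$ is the number of those that are correct, and $\phi$ is not identically zero. We grant the rule these numbers exactly.

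The coalition learns $\theta$ on $D-1$ lists, so $B\le D\ln q$. On these lists it builds a record that maximizes $\phi$. For each target, it submits $\lfloor2d\rfloor+1$ copies of this record together with the desired vote. Under Lemma 4(a), it dictates any $\lfloor K/(2d+1)\rfloor$ of the other elections.

If $K$ is admissible and $\Pi(\ln(K/d))\ge\gamma dD$, then with high probability Algorithm 1 makes no error against the coalitions of Scenarios 3 and 4.

### 4.2 Discussion

Allahbakhsh and Ignjatovic describe two ways to manipulate an election: building honest-looking records, and taking over the community. In our model, Corollary 3 gives the cost of the first and Scenario 2 gives the threshold for the second. The fee shows that there is also a third way. Many identities can substitute for knowledge by guessing, and the price is $o(dD)$ once $\ln(K/d)$ exceeds the information in every honest type.

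The results have limits. They are asymptotic, and assume uniform participation and independent symmetric errors. They protect a system only to the extent that its true outcomes are costly to learn, as with sealed ballots.

The adviser in Theorem 2 also has unlimited computing power. A coalition restricted to looking up true items can generate the forged process directly with $O(kdD)$ look-ups. For such coalitions we obtain the order of the price, but not its constant.

## 5. Related Work

The question, and the use of concurrence on unordered rating levels, come from [1]. Our honest voters follow the one-coin version of the Dawid–Skene model [6], which Karger, Oh and Shah [10] studied on sparse random assignments.

Several papers allow arbitrary adversaries. Steinhardt, Valiant and Charikar [15] recover all but a small fraction of the best items, using a few trusted ratings. Kleindessner and Awasthi [11] estimate error rates when almost half of the workers are arbitrary. Ma and Olshevsky [12] bound the number of corrupted workers in each neighborhood. These papers do not limit the adversary's knowledge, and do not protect every election against adversaries who choose their own targets. Theorem 2 shows that such protection requires a limit on knowledge.

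The closest idea is due to Resnick and Sami [13, 14]. They make raters earn influence by supplying information, and show that resistance to many identities has a logarithmic information cost. Our fee $\kappa$ and the term $Ke^{-\kappa}$ follow that idea. Their method, like DSybil [17], learns from feedback about the items. Here the outcomes against which information is measured must be computed from the attacked ballots themselves. We know of no earlier sharp threshold for the coalition's knowledge in that setting.

Dong, Berti-Equille and Srivastava [8] discount copied sources, and Bara [2] studies the multiplication of reports without new evidence. Choly et al. [4] assess reputation by the monetary cost of faking it.

Several of our tools are borrowed. Steps 1 and 2 adapt the SIFT filter of Diakonikolas et al. [7]. Reweighting by a packing semidefinite program appears in Cheng, Diakonikolas and Ge [3]. Limiting an adversary to a bounded number of plans follows Langberg's oblivious channels [18]. The count of disjoint families in Lemma 5 is in the style of Erdős and Tetali [19]. Scenario 1 combines symmetrization, as in arbitrarily varying channels [5], with sampling by short advice [9].

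What is new is the price formula, the contraction of the captured set in terms of the coalition's knowledge, and the final count that charges each contested election separately.

## 6. Conclusion

In the sparse random model, the requirement posed in [1] can be met in polynomial time. If honest ballots carry enough information and the coalition has admissible size, then with high probability an uninformed coalition changes no outcome, however large its local majority. An informed coalition must pay for each election with the information needed to forge its winning margin, and no rule can charge more.

Two cases remain open. One is the price when products differ greatly in popularity. The other is the dense regime $dD=\Omega(L)$, where the honest records behind a single election overlap substantially.
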